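# Bayes Model Averaging Is Asymptotically No Worse Than Its Components, Even When Model Selection Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Le and Clarke (2022) showed that the Bayes model average (BMA) asymptotically predicts at least as well as each of its components when the model list consists of finitely many smooth, separated parametric families, one of which is true. We obtain this conclusion in random design regression with no restriction on the number, size, smoothness, or separation of the models. Apart from a tail condition on the response, it is enough that the prior charge relative entropy neighborhoods of the truth and that the likelihood ratios not accumulate at zero. No weaker condition on the distributions of the likelihood ratios suffices. We use no entropy condition, no tempering, and no averaging over sample sizes. We also find the exact worst-case rates: if $\varepsilon_n^2$ is the index of resolvability, the excess risk of the BMA is of order $\varepsilon_n$ for bounded $\chi^2$ divergences and $\varepsilon_n^{3/2}$ for a known, regular error law. Under the same hypotheses that make the BMA consistent, selecting the most probable model can be inconsistent.

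**Keywords:** model averaging, model selection, prediction, Bayes, resolvability, oracle inequality

## 1. The Predictive Problem

The usual explanation for the success of Bayes model averaging is that the posterior finds the right model. On this view, averaging is a hedge for moderate samples, and in the limit it succeeds because selection succeeds. Our purpose is to show that averaging does not depend on selection in this way. The average predicts correctly even when the posterior moves all of its mass onto models that predict badly.

Let $Z_i=(X_i,Y_i)$ be independent and identically distributed (IID) with law $P_0$, and write $\mathcal D_n=(Z_1,\dots,Z_n)$. The distribution $P_X$ of $X$ is arbitrary. Under $P_0$, the response has conditional density $p_0(y\mid x)$ with respect to a $\sigma$-finite measure $\mu$, and conditional mean $f_0(x)$.

We are given a finite or countable list of models $M_j$ with prior weights $W(M_j)$. Each has a parameter $\theta_j$, ranging over any measurable space, and a prior for it. Write $\theta=(j,\theta_j)$, let $\Pi$ be the overall prior, and let $\Pi_n$ be the posterior given $\mathcal D_n$. Each $\theta$ specifies a conditional density $p_\theta(y\mid x)$, jointly measurable in its arguments, with mean $f_\theta(x)$. Together with $P_X$ this gives a law $P_\theta$ for $Z$. The BMA predictor is

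$$
\hat Y_{BMA}(x)=\sum_j W(M_j\mid\mathcal D_n)\,E(Y(x)\mid M_j,\mathcal D_n)=\int f_\theta(x)\,\Pi_n(d\theta). \tag{1}
$$

With $\|\cdot\|$ the norm of $L^2(P_X)$, the excess risk of a predictor is

$$
\mathcal E_n(\hat Y)=E(Y_{n+1}-\hat Y(X_{n+1}))^2-E(Y_{n+1}-f_0(X_{n+1}))^2=E\|\hat Y-f_0\|^2 .
$$

Unmarked expectations are under $P_0$. Given predictors $\hat Y_j$ from the individual models, we seek

$$
\liminf_{n\to\infty}\ \inf_j\ \big\{\mathcal E_n(\hat Y_j)-\mathcal E_n(\hat Y_{BMA})\big\}\ge0. \tag{2}
$$

Comparisons of this kind are the main results of Le and Clarke (2022), who treat six model averages. For averages of least squares and affine estimators, much sharper results are now available; see Chen et al. (2023), Peng et al. (2025), Peng (2026), and Cui and Yang (2026). Our subject is the Bayes version, Theorem 5 of Le and Clarke. It requires finitely many smooth parametric families with compact parameter spaces, separated in relative entropy. Its proof shows that the posterior weight of the true model tends to one.

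To describe what is known for larger lists, let $D(\cdot\|\cdot)$ be relative entropy and put

$$
\varepsilon_n^2=\inf_{\delta>0}\Big\{\delta+\frac1n\log\frac{e}{\Pi\{\theta:D(P_0\|P_\theta)\le\delta\}}\Big\}. \tag{3}
$$

This is a form of the index of resolvability of Barron (1999). We assume it is finite. It is nonincreasing and at least $1/n$. It tends to zero exactly when $\Pi$ charges every relative entropy neighborhood of $P_0$. If $\varepsilon_{n,j}$ is the same quantity for $M_j$ alone, then

$$
\varepsilon_n^2\le\inf_j\Big\{\varepsilon_{n,j}^2+\frac1n\log\frac1{W(M_j)}\Big\}.
$$

So a bound in terms of $\varepsilon_n$ is an oracle inequality: one good model controls it, whatever else is on the list.

Earlier theorems based on (3) are of three types. The first type restricts the whole list by a testing, entropy, or summability condition and concludes that the posterior concentrates; see Schwartz (1965), Barron et al. (1999), Walker (2004), and Ghosal et al. (2008). Some restriction is needed for that conclusion, as the examples of Diaconis and Freedman (1993) and Barron et al. (1999) show.

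The second type changes the procedure by tempering the likelihood; see Walker and Hjort (2001), Zhang (2006), and Leung and Barron (2006). The recent optimality theorem of Høgsgaard et al. (2026) for exponential weights likewise takes the temperature sufficiently large.

The third type averages over sample sizes. For the predictive density $\hat p_n=\int p_\theta\,\Pi_n(d\theta)$, with law $\hat P_n$, Barron (1987, 1999) proved

$$
\frac1n\sum_{k=0}^{n-1}E\,D(P_0\|\hat P_k)\le\varepsilon_n^2 . \tag{4}
$$

This is the closest earlier result to ours. It shows that the BMA is good at most sample sizes, but permits failure at infinitely many.

Here we bound the risk of the unmodified BMA at every sample size, with no condition on the complexity of the list. To our knowledge this has not been done before. We also compare the BMA with two selection rules based on the same posterior. The rule $\hat Y_{draw}=f_\theta$ uses a single draw $\theta\sim\Pi_n$, and $\hat Y_{max}$ is the Bayes predictor of the most probable model. The worst-case orders of excess risk are as follows, and each entry is attained.

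| Setting | $\hat Y_{BMA}$ | $\hat Y_{draw}$ |
|---|---|---|
| Bounded $\chi^2$ divergences | $\varepsilon_n$ | $1$ |
| Known, regular error law | $\varepsilon_n^{3/2}$ | $\varepsilon_n$ |

In Sec. 2 we prove an oracle inequality for $\hat p_n$ and deduce consistency. In Sec. 3 we establish (2), show that its key hypothesis cannot be weakened, and treat wrong models. In Sec. 4 we give the rates and the comparison with selection. Sec. 5 has concluding remarks, and two constructions are deferred to the Appendices.

## 2. The BMA Predictive Density

The results of this section hold for IID observations on any sample space. In regression, integrals with no indicated measure are with respect to $P_X\otimes\mu$. Write

$$
L_{\theta,n}=\prod_{i=1}^n\frac{p_\theta}{p_0}(Z_i),\qquad \Lambda_n=\int L_{\theta,n}\,\Pi(d\theta).
$$

We begin with a standard change of measure; compare Zhang (2006).

**Lemma 1** *Let $T_\theta=T_\theta(Z_1,\dots,Z_n)$ be bounded and jointly measurable, with $E_\theta e^{T_\theta}\le1$ for every $\theta$. Then $E\int T_\theta\,d\Pi_n\le n\varepsilon_n^2$.*

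**Proof** Let $A=\{\theta:D(P_0\|P_\theta)\le\delta\}$ have positive prior mass. Restricting the integral in $\Lambda_n$ to $A$ and applying Jensen's inequality gives $E(-\log\Lambda_n)\le n\delta-\log\Pi(A)$. Since also $E\Lambda_n\le1$, the variable $\log\Lambda_n$ is integrable, and $E(-\log\Lambda_n)\le n\varepsilon_n^2$. Next,

$$
\int T_\theta\,d\Pi_n\le\log\int e^{T_\theta}d\Pi_n=\log\int e^{T_\theta}L_{\theta,n}\,d\Pi-\log\Lambda_n .
$$

The first term on the right has nonpositive expectation because $E(e^{T_\theta}L_{\theta,n})\le E_\theta e^{T_\theta}\le1$. ■

We measure the error of a density by the triangular discrimination $\Delta$, which lies between the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ and twice that quantity. We also use an asymmetric version:

$$
\Delta(p,q)=\int\frac{(p-q)^2}{p+q},\qquad d_K(\theta)=\int\frac{(p_0-p_\theta)^2}{p_0+Kp_\theta}.
$$

Our oracle inequality is the following.

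**Theorem 1** *For every model list, every prior, every $n\ge1$, and every $K\ge2$,*

$$
E\,\Delta(p_0,\hat p_n)\le24K\varepsilon_n^2+49\,E\int d_K(\theta)\,\Pi_n(d\theta). \tag{5}
$$

**Remark:** As $K\to\infty$, $d_K(\theta)$ decreases to $P_0(p_\theta=0)$. So the last term can be small even when the posterior is far from $P_0$. The proof applies Lemma 1 to truncated *reciprocal* likelihood ratios. It uses a truncated form of the harmonic mean identity for leave-one-out predictive densities; see Gelfand and Dey (1994).

**Proof** Let $S_\theta=\{p_0\le Kp_\theta,\ p_\theta>0\}$ and define

$$
h_\theta=\frac{p_0}{p_\theta}1_{S_\theta}-1,\qquad \tau_\theta=P_0(S_\theta^c),\qquad v_\theta=E_\theta h_\theta^2 .
$$

Then $|h_\theta|\le K$, $E_\theta h_\theta=-\tau_\theta\le0$, and $v_\theta\le(K-2)(1-\tau_\theta)+1\le K$.

On $S_\theta$, the integrand of $d_K(\theta)$ is at least $p_\theta h_\theta^2/(2K)$. Off $S_\theta$ it is at least $p_0/8$, while $p_\theta h_\theta^2=p_\theta\le p_0/K$. Since $8/K\le2K$,

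$$
v_\theta\le2Kd_K(\theta),\qquad \tau_\theta\le8d_K(\theta). \tag{6}
$$

Put $N=n+1$ and $\lambda=1/(12K)$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get $E_\theta e^{\lambda h_\theta}\le e^{\lambda^2v_\theta}$. So Lemma 1 applies at sample size $N$ to

$$
T_\theta=\lambda\sum_{i=1}^Nh_\theta(Z_i)-N\lambda^2v_\theta .
$$

The posterior $\Pi_N$ is symmetric in the observations, and $\varepsilon_N\le\varepsilon_n$. Hence

$$
E\int h_\theta(Z_N)\,d\Pi_N\le\frac{\varepsilon_n^2}{\lambda}+\lambda\,E\int v_\theta\,d\Pi_N . \tag{7}
$$

Write $\bar\Delta=E\Delta(p_0,\hat p_n)$ and $\bar d=E\int d_K\,d\Pi_n$. We bound each side of (7) in terms of these.

For the left side, let

$$
q=\frac{\hat p_n}{p_0}(Z_N)=\frac{\Lambda_N}{\Lambda_n}>0,\qquad a=\Pi_n\{\theta:Z_N\notin S_\theta\}.
$$

Bayes' rule gives $d\Pi_N=(p_\theta/\hat p_n)(Z_N)\,d\Pi_n$, and therefore

$$
\int h_\theta(Z_N)\,d\Pi_N=\frac{1-a}{q}-1 .
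$$

For $q>0$ and $0\le a\le1$,

$$
\frac{(1-q)^2}{1+q}\le\frac{1-a}{q}+q-2+3a .
$$

Indeed, the right side is affine in $a$. It equals $(1-q)^2/q$ at $a=0$ and $1+q$ at $a=1$. The set $\{p_0=0\}$ contributes $1-Eq$ to $\bar\Delta$, and $Ea=E\int\tau_\theta\,d\Pi_n\le8\bar d$ by (6). Thus

$$
\bar\Delta=E\frac{(1-q)^2}{1+q}+1-Eq\le E\int h_\theta(Z_N)\,d\Pi_N+24\bar d . \tag{8}
$$

For the right side of (7), on $\{q\ge1/2\}$ we have

$$
\int v_\theta\,d\Pi_N\le2\int v_\theta\,\frac{p_\theta}{p_0}(Z_N)\,d\Pi_n .
$$

By (6), this bound has expectation at most $4K\bar d$. On $\{q<1/2\}$ we use $v_\theta\le K$. There $(1-q)^2/(1+q)\ge1/6$, so this event has probability at most $6\bar\Delta$. Hence

$$
E\int v_\theta\,d\Pi_N\le4K\bar d+6K\bar\Delta . \tag{9}
$$

Combining (7), (8), and (9) gives $\bar\Delta\le12K\varepsilon_n^2+(24+\tfrac13)\bar d+\bar\Delta/2$. Since $\bar\Delta\le2$ is finite, (5) follows. ■

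For consistency we use two hypotheses.

**(A) Support.** $\Pi\{\theta:D(P_0\|P_\theta)\le\delta\}>0$ for every $\delta>0$.

**(B) Overlap.** $\omega(t)=\sup_\theta P_0(p_\theta<tp_0)\to0$ as $t\downarrow0$.

**Corollary 1** *Under (A) and (B), $E\Delta(p_0,\hat p_n)\to0$. If, in addition,*

$$
\sup_\theta E\big(\log(p_0/p_\theta)(Z)-s\big)_+\to0\quad\text{as }s\to\infty,
$$

*then $E\,D(P_0\|\hat P_n)\to0$.*

**Remark:** The second conclusion is consistency in information in the sense of Barron (1987), without the average in (4).

**Proof** Fix $0<t\le1$. The integrand of $d_K$ is at most $p_0$ where $p_\theta<tp_0$. It is at most $p_0/(Kt)$ where $tp_0\le p_\theta<p_0$, and at most $p_\theta/K$ elsewhere. So $d_K(\theta)\le\omega(t)+2/(Kt)$. In (5), let $n\to\infty$, then $K\to\infty$, and then $t\downarrow0$. This gives the first claim, and shows that $q\to1$ in probability.

For the second claim, Jensen's inequality gives

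$$
E\,D(P_0\|\hat P_n)=E(-\log q)\le E\min\{(-\log q)_+,s\}+\sup_\theta E\big(\log(p_0/p_\theta)(Z)-s\big)_+ .
$$

Let $n\to\infty$ and then $s\to\infty$. ■

## 3. The BMA Predictor and Its Components

To pass from densities to point predictors we need a condition on the response.

**(C) Tails.** $\zeta(t)=\sup_P E_P\,Y^21\{|Y|>t\}\to0$ as $t\to\infty$, where $P$ ranges over $P_0$ and the $P_\theta$'s.

Our main result is the following.

**Theorem 2** *Under (A), (B), and (C), $\mathcal E_n(\hat Y_{BMA})\to0$. Consequently, (2) holds for every choice of the component predictors $\hat Y_j$.*

**Remark:** Hypothesis (B) holds whenever all the $p_\theta$'s are bounded below by one positive function of $(x,y)$. This is so for finitely many families of positive densities that are continuous on compact parameter spaces, as in Le and Clarke (2022). It is also so for all models of the form

$$
Y=f_\theta(X)+s_\theta(X)\,\epsilon ,
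$$

where $\epsilon$ has a fixed positive continuous density with finite variance, the $f_\theta$'s are uniformly bounded, and the $s_\theta$'s take values in one compact subset of $(0,\infty)$. These models satisfy (C) too, provided $EY^2<\infty$. The functions $f_\theta$ and $s_\theta$ need only be measurable.

**Proof** For each $x$, split $\int y(\hat p_n-p_0)\,d\mu$ at $|y|=t$. By Cauchy–Schwarz, the square of the part over $\{|y|\le t\}$ is at most

$$
2t^2\int\frac{(\hat p_n-p_0)^2}{\hat p_n+p_0}\,d\mu .
$$

Apply Jensen's inequality to the two tail integrals and integrate over $x$ to obtain

$$
\mathcal E_n(\hat Y_{BMA})\le6t^2\,E\Delta(p_0,\hat p_n)+6\zeta(t). \tag{10}
$$

Use Corollary 1 and let $t\to\infty$. Then (2) follows because excess risks are nonnegative. ■

Hypothesis (B) involves only the distribution of each ratio $p_\theta/p_0$ under $P_0$. It places no limit on how many models there are or how they are related. The next result shows that it is the weakest hypothesis of this form.

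**Theorem 3** *Let $\mathcal L$ be any set of distributions on $[0,\infty)$ with mean one such that*

$$
\lim_{t\downarrow0}\ \sup_{L\in\mathcal L}L([0,t))>0 .
$$

*Then there is a problem with $0\le Y\le1$, satisfying (A) and (C), in which $\limsup_n\mathcal E_n(\hat Y_{BMA})>0$. Its list consists of a smooth one-parameter model containing $P_0$ and countably many parameter-free models whose ratios $p_\theta/p_0$ have distributions in $\mathcal L$.*

The proof is in Appendix A.

Next, suppose all the models are wrong. Corollary 1 of Le and Clarke (2022) assumes that the posterior weight of the best model tends to one. We instead use a condition on the list, familiar from Kleijn and van der Vaart (2006), which says that the best density cannot be improved in relative entropy by mixing it with another.

**Corollary 2** *Let $p_*$ be a conditional density with mean $f_*$, whose law $P_*$ is mutually absolutely continuous with $P_0$. Suppose $E(p_\theta/p_*)(Z)\le1$ for all $\theta$. Assume (A) with $E\log(p_*/p_\theta)(Z)$ in place of $D(P_0\|P_\theta)$, (B) with $P_0(p_\theta<tp_*)$, and (C) with $P_*$ included. Then*

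$$
E\|\hat Y_{BMA}-f_*\|^2\to0 .
$$

*If $p_*$ and the $p_\theta$'s are normal with a common variance, (2) holds for all plug-in predictors $\hat Y_j=f_{(j,\hat\theta_j)}$.*

**Proof** The functions $\tilde p_\theta=p_0p_\theta/p_*$ have integral at most one. Make them probability densities by placing the missing mass at a new point of $P_0$-probability zero. They give the same posterior as the $p_\theta$'s, and they satisfy (A) and (B). Corollary 1 therefore gives $(\hat p_n/p_*)(Z)\to1$ in probability for an independent $Z\sim P_0$.

Since $P_*\ll P_0$, the same holds for $Z\sim P_*$. Hence

$$
E\Delta(p_*,\hat p_n)\le E\int|\hat p_n-p_*|=2E\int(1-\hat p_n/p_*)_+\,dP_*\to0 .
$$

The first claim now follows as in (10). In the normal case, $E\log(p_\theta/p_*)(Z)\le0$ says that $\|f_*-f_0\|\le\|f_\theta-f_0\|$ for every $\theta$. Since $\mathcal E_n(\hat Y_{BMA})\to\|f_*-f_0\|^2$, we get (2). ■

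## 4. Averaging and Selection

Jensen's inequality gives $\mathcal E_n(\hat Y_{BMA})\le\mathcal E_n(\hat Y_{draw})$. Theorem 1 turns this into a difference in order. Write $\chi^2_\theta=\int(p_0-p_\theta)^2/p_\theta$.

**Theorem 4** *Suppose the conditional second moment of $Y$ given $X$ is at most $V$ under $P_0$ and every $P_\theta$.*

*i) With $G_n=E\int\chi^2_\theta\,d\Pi_n$,*

$$
\mathcal E_n(\hat Y_{BMA})\le96V\varepsilon_n^2+138V\varepsilon_n\sqrt{G_n}. \tag{11}
$$

*In particular, if $\sup_\theta\chi^2_\theta\le\kappa$, then $\mathcal E_n(\hat Y_{BMA})\le C\varepsilon_n$ with $C=C(V,\kappa)$.*

*ii) Suppose $p_0(y\mid x)=g(y-f_0(x))$ and $p_\theta(y\mid x)=g(y-f_\theta(x))$, with $|f_0|,|f_\theta|\le B$. Let $g$ be a symmetric density with variance $\sigma^2$ such that*

$$
\int\frac{(g(y)-g(y-u))^2}{g(y-u)}\,dy\le\kappa u^2\quad\text{for }|u|\le2B .
$$

*Then, with $C=C(B,\sigma,\kappa)$,*

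$$
\mathcal E_n(\hat Y_{draw})\le C\varepsilon_n,\qquad \mathcal E_n(\hat Y_{BMA})\le C\varepsilon_n^{3/2}.
$$

**Remark:** Clause ii) covers normal, Laplace, logistic, and finite-variance Student errors. In that setting $G_n\le\kappa\,\mathcal E_n(\hat Y_{draw})$, so the last term of (11) is at most a constant times the geometric mean of $\varepsilon_n^2$ and the risk of the draw. Along any sequence on which $\mathcal E_n(\hat Y_{draw})/\varepsilon_n^2\to\infty$, we therefore have $\mathcal E_n(\hat Y_{BMA})/\mathcal E_n(\hat Y_{draw})\to0$.

**Proof** For i), Cauchy–Schwarz gives, at each $x$,

$$
\Big(\int y(\hat p_n-p_0)\,d\mu\Big)^2\le2V\int\frac{(\hat p_n-p_0)^2}{\hat p_n+p_0}\,d\mu .
$$

So $\mathcal E_n(\hat Y_{BMA})\le2V\,E\Delta(p_0,\hat p_n)$. We may assume $G_n<\infty$. Use $d_K(\theta)\le\chi_\theta^2/K$ in (5), with $K=2+\sqrt{2G_n}/\varepsilon_n$. This gives $E\Delta(p_0,\hat p_n)\le48\varepsilon_n^2+69\varepsilon_n\sqrt{G_n}$, and hence (11). The last claim of i) follows from (11) if $\varepsilon_n\le1$, and from the trivial bound $4V$ otherwise.

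For ii), let $\nu=1/\max(B,\sigma)$ and $\phi(z)=\cos\{\nu(y-f_0(x))\}$. Then $E\phi\ge1-\nu^2\sigma^2/2\ge1/2$. By the symmetry of $g$, and since $1-\cos u\ge u^2/3$ for $|u|\le2$,

$$
e_\theta:=E\phi-E_\theta\phi=(E\phi)\,E\big[1-\cos\{\nu(f_\theta-f_0)(X)\}\big]\ge\frac{\nu^2}{6}\|f_\theta-f_0\|^2 .
$$

By Hoeffding's lemma, Lemma 1 applies to

$$
T_\theta=e_\theta\sum_{i=1}^n\big(\phi(Z_i)-E_\theta\phi\big)-\frac{ne_\theta^2}{2}.
$$

With $H=\sum_{i\le n}(\phi(Z_i)-E\phi)$, we have $T_\theta=e_\theta H+ne_\theta^2/2\ge ne_\theta^2/4-H^2/n$. Since $EH^2\le n$ and $n\varepsilon_n^2\ge1$, we get $E\int e_\theta^2\,d\Pi_n\le8\varepsilon_n^2$. Thus

$$
E\int\|f_\theta-f_0\|^4\,d\Pi_n\le288\,\nu^{-4}\varepsilon_n^2 . \tag{12}
$$

Cauchy–Schwarz now gives the bound for $\hat Y_{draw}$, and so $G_n\le C\varepsilon_n$. If $\varepsilon_n\le1$, substitute this in (11) with $V=B^2+\sigma^2$. Otherwise use the trivial bound $4B^2$. ■

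Our examples use two settings. In both, $X=(X^{(1)},X^{(2)},\dots)$ is a sequence of independent fair signs, $Y$ is independent of $X$ under $P_0$, $f_0=0$, and all $|f_\theta|\le1/2$.

- In the *binary setting*, $Y=\pm1$ and $p_\theta(y\mid x)=(1+yf_\theta(x))/2$. Here $\chi^2_\theta\le1/3$.
- In the *normal setting*, $p_\theta(\cdot\mid x)$ is the $N(f_\theta(x),1)$ density.

In each case $p_0$ has the same form with $f_0=0$. Hypotheses (B) and (C) hold, and

$$
\|f_\theta\|^2/2\le D(P_0\|P_\theta)\le\|f_\theta\|^2 . \tag{13}
$$

The first example shows that Theorem 2 cannot be obtained by proving that the true model is identified.

**Proposition 1** *In the binary setting, let $M_0$ have $f_\theta(x)=\sum_{l=1}^6\theta_lx^{(l)}$, with $\theta$ uniform on $[-1/12,1/12]^6$. For $m\ge1$, let $M_m$ consist of the single function $x^{(m+6)}/2$. Take $W(M_0)=1/2$ and $W(M_m)\propto1/\{m\log^2(m+1)\}$. Then $M_0$ is true, but $W(M_0\mid\mathcal D_n)\to0$ in probability, and*

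$$
\mathcal E_n(\hat Y_{max})\to\frac14,\qquad \mathcal E_n(\hat Y_{draw})\to\frac14,\qquad \mathcal E_n(\hat Y_{BMA})=O\Big(\sqrt{\frac{\log n}{n}}\Big).
$$

**Proof** Let $\xi_i$ be the vector of the first six coordinates of $X_i$. Since $\log(1+u)\le u-u^2/3$ for $|u|\le1/2$, in $M_0$ we have

$$
\log L_{\theta,n}\le\theta'\sum_iY_i\xi_i-\frac13\,\theta'\Big(\sum_i\xi_i\xi_i'\Big)\theta .
$$

Here $\sum_iY_i\xi_i=O_P(\sqrt n)$, and $n^{-1}\sum_i\xi_i\xi_i'$ tends to the identity. Integrating the resulting Gaussian bound shows that $M_0$ contributes $O_P(n^{-3})$ to $\Lambda_n$.

The counts $\#\{i\le n:X_i^{(m+6)}=Y_i\}$ are IID $\mathrm{Bin}(n,1/2)$ over $m$. Let $s$ be a mode of $\mathrm{Bin}(n,3/4)$, and let $a_n$ and $b_n$ be the probabilities of $s$ under $\mathrm{Bin}(n,1/2)$ and $\mathrm{Bin}(n,3/4)$. Then $a_n\ge2^{-n}$, and Chebyshev's inequality gives $b_n\ge cn^{-1/2}$. A model with count $s$ has likelihood ratio $b_n/a_n$.

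The first index $m$ with count $s$ has mean $1/a_n$, so it is at most $n^{1/4}/a_n$ with probability tending to one. That model then contributes at least

$$
c\,\frac{a_n}{n^{1/4}\,n^2}\cdot\frac{b_n}{a_n}\ge c'n^{-11/4}
$$

to $\Lambda_n$. So its posterior odds against $M_0$ tend to infinity in probability. Every $M_m$ with $m\ge1$ has excess risk $1/4$, and no predictor from $M_0$ has more. This proves the claims about selection.

Finally, (13) and $\delta=1/n$ in (3) give $\varepsilon_n^2=O(\log n/n)$. Apply Theorem 4 i). ■

Our last result shows that the exponents in Theorem 4 are exact, even for a fixed prior.

**Theorem 5** *Let $r_n=n^{-\beta}$ with $0<\beta<1/2$, or let $r_n\equiv\delta$ with $0<\delta\le\delta_0$, where $\delta_0$ is an absolute constant. In each of the two settings there are a countable list and a prior, not depending on $n$, with $\varepsilon_n\le Cr_n$ for all large $n$, such that each of the following holds for infinitely many $n$:*

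$$
\begin{aligned}
\text{binary setting:}&\qquad \mathcal E_n(\hat Y_{BMA})\ge c\,r_n, &\mathcal E_n(\hat Y_{draw})&\ge c;\\
\text{normal setting:}&\qquad \mathcal E_n(\hat Y_{BMA})\ge c\,r_n^{3/2}, &\mathcal E_n(\hat Y_{draw})&\ge c\,r_n .
\end{aligned}
$$

*The positive constants $c$ and $C$ depend only on $\beta$ in the first case and are absolute in the second. In the second case the list contains a parameter-free model with excess risk $\delta^2$.*

**Remark:** By (4), the lower bounds for the BMA with $r_n=n^{-\beta}$ cannot hold for all large $n$. The case $r_n\equiv\delta$ shows that, when every model is wrong, the BMA can be worse than a component by an arbitrarily large factor. So some hypothesis like the one in Corollary 2 is needed.

The proof is in Appendix B.

## 5. Concluding Remarks

First, the BMA does not need the posterior to identify a model. Theorem 2 replaces finiteness, smoothness, compactness, and separation by one overlap condition, and Theorem 3 shows that this condition cannot be weakened. Within its scope, adding models to a list cannot destroy the consistency of the average, although it can destroy the consistency of selection.

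Second, an unrestricted list has a cost. Tempering or averaging over sample sizes attains the order $\varepsilon_n^2$, while the ordinary BMA can fall to $\varepsilon_n$ or $\varepsilon_n^{3/2}$ at some sample sizes. Theorems 4 and 5 determine this cost up to constants.

Our results concern expected error integrated over a random design. We do not claim almost sure convergence or bounds at a fixed $x$, and we do not treat the other five averages studied by Le and Clarke (2022).

## Appendix A. Proof of Theorem 3

The construction adapts the idea, found in the counterexample of Barron et al. (1999), of densities that vanish on part of the sample space.

Under $P_0$, let $Y$ be uniform on $[0,1)$ and independent of $X=((U_m)_{m\ge1},(V_l)_{l\ge1})$, whose coordinates are IID uniform on $[0,1)$. Thus $f_0=1/2$. Let $M_0$ have densities $1+\theta(2y-1)$, with $\theta$ uniform on $[-1/2,1/2]$. Any positive weight on $M_0$ gives (A). As in Proposition 1, the contribution of $M_0$ to $\Lambda_n$ is $O_P(n^{-1/2})$.

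*One block of models.* Fix $\alpha\in(0,1)$ smaller than the limit in the theorem. Let $Q$ be the quantile function of some $L\in\mathcal L$. By the choice of $L$, the number $\eta=\alpha^{-1}\int_0^\alpha Q$ can be made arbitrarily small. We always take $\eta<1$.

Let $\rho_v$ rotate the interval $[0,\alpha)$ cyclically by $\alpha v$ and the interval $[\alpha,1)$ by $(1-\alpha)v$. With $\oplus$ denoting addition modulo one, define

$$
p_{m,l}(y\mid x)=Q\big(\rho_{v_l}(y\oplus u_m)\big).
$$

The maps involved preserve Lebesgue measure. So $p_{m,l}$ is a conditional density, and its distribution under $P_0$ is $L$. Its average over $v_l$, denoted $\bar p_m$, equals $\eta$ where $y\oplus u_m<\alpha$ and $(1-\alpha\eta)/(1-\alpha)$ elsewhere. As $\eta\to0$, this converges uniformly to

$$
p_m^*(y\mid x)=\frac{1\{y\oplus u_m\ge\alpha\}}{1-\alpha}.
$$

The mean $f_m^*$ of $p_m^*$ is a continuous function of $u_m$, equal to $(1+\alpha)/2$ at $u_m=0$. Hence $c_\alpha=\|f_m^*-1/2\|^2$ is positive and does not depend on $m$.

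Given $n$, put $J=\lceil(1-\alpha)^{-n}\rceil$. A block consists of the models with $m\le J$ and $l\le J'$, equally weighted. Let $A$ and $A'$ be the block averages of $L_{\theta,n}$ and $L_{\theta,n}f_\theta(X_{n+1})$. Let $A_*$ and $A_*'$ be the corresponding averages for $p_1^*,\dots,p_J^*$.

Given the responses and the $U$ coordinates, the terms in $A$ and $A'$ are IID over $l$, with finite means given by the $\bar p_m$'s. So, by taking $\eta$ small and then $J'$ large, we can make $(A,A')$ arbitrarily close in probability to $(A_*,A_*')$.

The likelihoods of the $p_m^*$'s are nonzero independently, each with probability $(1-\alpha)^n$. Let $F_n$ be the event that exactly one of them is nonzero, and call its index $\hat m$. Then $P_0(F_n)\to1/e$. On $F_n$,

$$
A_*\in[1/2,1],\qquad A_*'/A_*=f^*_{\hat m}(X_{n+1}).
$$

*The full list.* Give block $k\ge1$ weight $\pi_k=2^{-k^2}$, and give the remaining weight to $M_0$. Choose increasing sample sizes $n_k$ inductively, so that $M_0$ and the earlier blocks contribute at most $\pi_k/k$ to $\Lambda_{n_k}$ with probability at least $1-1/k$. This is possible because the earlier blocks contain finitely many laws, all different from $P_0$, whose likelihood ratios tend to zero. Then construct block $k$ for $n=n_k$ so that $|A-A_*|+|A'-A_*'|\le1/k$ with probability at least $1-1/k$.

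The later blocks have expected contribution $\sum_{l>k}\pi_l=o(\pi_k)$. All regression functions take values in $[0,1]$. Therefore, at $n=n_k$,

$$
\big(\hat Y_{BMA}(X_{n+1})-f^*_{\hat m}(X_{n+1})\big)1_{F_n}\to0
$$

in probability, and so in $L^2$. Since $F_n$ and $\hat m$ depend only on $\mathcal D_n$, we obtain $\liminf_k\mathcal E_{n_k}(\hat Y_{BMA})\ge c_\alpha/e$. ■

## Appendix B. Proof of Theorem 5

We use blocks of models whose likelihoods are conditionally independent, as in the random energy model of Derrida (1981). The marginal likelihood of a block collapses over a short range of sample sizes, and this forces a large predictive error somewhere in that range.

### B.1 The good model

Let $M_0$ consist of constant functions $f_\theta\equiv\theta$. If $r_n=n^{-\beta}$, give $\theta\in(0,1/2]$ a prior density proportional to $\exp(-\theta^{-\gamma})$, where $\gamma=1/\beta-2$. Then $r_n^{-\gamma}=nr_n^2$. If $r_n\equiv\delta$, use the point mass at $\delta$.

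The weight of $M_0$ will be at least $1/2$. By (13), and in the first case by considering the prior mass of $[r_n/2,r_n]$, we have $\varepsilon_n\le Cr_n$ for large $n$.

In both settings,

$$
\log L_{\theta,n}\le2\theta\Big|\sum_iY_i\Big|-\frac{n\theta^2}{2}\le\frac4n\Big(\sum_iY_i\Big)^2-\frac{n\theta^2}{4}.
$$

In the first case, $\theta^{-\gamma}+n\theta^2/4\ge nr_n^2/4$ for every $\theta$. So in either case the contribution of $M_0$ to $\Lambda_n$ is

$$
O_P\big(e^{-nr_n^2/4}\big). \tag{14}
$$

### B.2 One block

For large $N$, put $r=r_N$ and $\Phi=Nr^2$, so that $\Phi\to\infty$. Let $b=1/2$ in the binary setting and $b=\sqrt r/2$ in the normal setting, and put $t=r/b$.

The model $f(x)=bx^{(m)}$ has likelihood ratio $R_n\ell_{m,n}$, where

$$
\ell_{m,n}=\prod_{i=1}^n\frac{\exp(X_i^{(m)}u_i)}{\cosh u_i}.
$$

In the binary setting $u_i=Y_i\operatorname{artanh}b$ and $R_n=1$. In the normal setting $u_i=bY_i$ and $R_n=\prod_{i\le n}e^{-b^2/2}\cosh u_i$.

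Let $\psi=\log\cosh$ and $\iota(u)=u\psi'(u)-\psi(u)=\int_0^us\psi''(s)\,ds$. Since $c\min(u^2,1)\le\iota(u)\le u^2/2$, the mean $I=E\iota(u_1)$ satisfies $c'b^2\le I\le b^2$, and $\operatorname{Var}\iota(u_1)\le Cb^4$. Write $I_n=\sum_{i\le n}\iota(u_i)$ and $Q_n=\sum_{i\le n}u_i^2$.

Given the responses $\mathbf Y$, the $\ell_{m,n}$'s are IID over $m$ with mean one. Because $\psi''\le1$,

$$
E(\ell_{m,n}^{1+s}\mid\mathbf Y)\le\exp(sI_n+s^2Q_n/2)\quad\text{for all real }s. \tag{15}
$$

The block consists of $J=\lceil e^{NI}\rceil$ such models, equally weighted. Define

$$
S_n=\frac1J\sum_m\ell_{m,n},\qquad w=\lceil4tNb^2/I\rceil,\qquad n_\pm=N\pm w .
$$

Then $w\le CtN$ for large $N$. Also $t$ equals $2r$ or $2\sqrt r$. So $t\le1/2$ and $w\le N/2$ when $N$ is large and $\delta_0$ is small.

We use the inequality of von Bahr and Esseen (1965): for independent centered variables $\xi_m$ and $1\le p\le2$, $E|\sum_m\xi_m|^p\le2\sum_mE|\xi_m|^p$. For $\ell\ge0$ with mean one, $E|\ell-1|^p\le E\ell^p+1\le2E\ell^p$. Together with (15), these give

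$$
E\big(|S_{n_-}-1|^{1+t}\mid\mathbf Y\big)\le4\exp\{t(I_{n_-}-\log J)+t^2Q_{n_-}/2\}.
$$

Subadditivity of $x\mapsto x^{1-t}$ and (15) give

$$
E\big(S_{n_+}^{1-t}\mid\mathbf Y\big)\le\exp\{t(\log J-I_{n_+})+t^2Q_{n_+}/2\}.
$$

Now $twI\ge4\Phi$ and $0\le\log J-NI\le\log2$. By Chebyshev's inequality, $t|I_{n_\pm}-n_\pm I|=O_P(\sqrt\Phi)$. With probability tending to one, $Q_{n_\pm}\le3Nb^2$, so $t^2Q_{n_\pm}/2\le3\Phi/2$. Both exponents are therefore at most $-2\Phi$ with probability tending to one. By Markov's inequality,

$$
P_0\big(S_{n_-}\ge1/2,\ S_{n_+}\le e^{-\Phi}\big)\to1 .
$$

It remains to control $R_n$ in the normal setting. Since $u^2/2-u^4/12\le\psi(u)\le u^2/2$ and $\psi\ge0$, the variable $\log R_{n_-}$ has mean at least $-Nb^4/4=-\Phi/64$ and variance at most $\Phi$. Also $ER_{n_+}=1$. So, in both settings,

$$
P_0\big(R_{n_-}S_{n_-}\ge e^{-\Phi/40},\ R_{n_+}S_{n_+}\le e^{-\Phi/2}\big)\to1\quad\text{as }N\to\infty. \tag{16}
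$$

### B.3 The full list

We construct blocks on disjoint sets of coordinates, for values $N_1<N_2<\cdots$. Block $k$ has weight $\pi_k$, where

$$
\pi_1=1/4,\qquad \pi_{k+1}=\min(\pi_k/2,e^{-\Phi_k}),\qquad \Phi_k=N_kr_{N_k}^2 .
$$

The remaining weight, at least $1/2$, goes to $M_0$.

Suppose the first $k-1$ blocks, and hence $\pi_k$, are fixed. As $N=N_k\to\infty$, consider the other contributions to $\Lambda_n$ at $n=n_\pm$.

- By (14), $M_0$ contributes $O_P(e^{-\Phi/8})$.
- By (13) and $t\le1/2$, each model in an earlier block $l$ has relative entropy at least $2r_{N_l}^2\ge2r^2$. There are finitely many of them. By the law of large numbers, they contribute at most $e^{-\Phi/2}$ with probability tending to one.
- The later blocks, however chosen, have expected contribution at most $2e^{-\Phi}$.

Combining these with (16), we can take $N_k$ so large that the following hold together with probability at least $1/2$. Block $k$ contributes at least $e^{-\Phi/32}$ at $n_-$ and at most $e^{-\Phi/9}$ at $n_+$. Everything else contributes at most $e^{-\Phi/9}$ at both sample sizes.

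On this event, block $k$ has posterior probability at least $1/2$ at $n_-$. Hence $\mathcal E_{n_-}(\hat Y_{draw})\ge b^2/4$, which gives both claims about $\hat Y_{draw}$.

On the same event, $\log(\Lambda_{n_-}/\Lambda_{n_+})\ge\Phi/16$ when $N_k$ is large. The negative part of this logarithm has expectation at most $E(\Lambda_{n_+}/\Lambda_{n_-})=1$. Therefore

$$
\sum_{n=n_-}^{n_+-1}E\,D(P_0\|\hat P_n)=E\log\frac{\Lambda_{n_-}}{\Lambda_{n_+}}\ge\frac{\Phi}{32}-1 .
$$

The sum has $2w\le CNr/b$ terms. So, for some $n\in[N/2,3N/2]$,

$$
E\,D(P_0\|\hat P_n)\ge c\,rb . \tag{17}
$$

For such $n$, $r_n$ is within a factor of two of $r$.

In the binary setting, $\hat p_n$ is the binary density with mean $\hat Y_{BMA}$. So (13) and (17) give $\mathcal E_n(\hat Y_{BMA})\ge cr$.

In the normal setting, fix $x$ and let

$$
q(y)=\frac{\hat p_n(y\mid x)}{p_0(y\mid x)}=\int e^{yf_\theta(x)-f_\theta(x)^2/2}\,d\Pi_n .
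$$

Then $q(y)\ge e^{-|y|/2-1/8}$, and a Taylor expansion in $f_\theta(x)$ gives

$$
|q(y)-1-y\hat Y_{BMA}(x)|\le C(1+y^2)e^{|y|/2}\int f_\theta(x)^2\,d\Pi_n .
$$

Every function on the list has $f_\theta(x)^2=\|f_\theta\|^2$. Integrate the inequality $q-1-\log q\le(q-1)^2/q$ against the standard normal density, take expectations, and use (12). This yields

$$
E\,D(P_0\|\hat P_n)\le C\mathcal E_n(\hat Y_{BMA})+C\,E\int\|f_\theta\|^4\,d\Pi_n\le C\mathcal E_n(\hat Y_{BMA})+C'r^2 .
$$

By (17), the left side is at least $cr^{3/2}$. The term $C'r^2$ is at most half of this when $N_k$ is large and $\delta_0$ is small. So $\mathcal E_n(\hat Y_{BMA})\ge c'r^{3/2}$. Each block supplies such an $n$ and $N_k\to\infty$, which completes the proof. ■
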